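# A Counting Proof of Exact Atom Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng, Kleinberg, and Garg showed that when data are sparse combinations of orthonormal atoms, an optimal dictionary of size $m$ consists of the $m$ most frequent atoms. We give a simpler, self-contained proof made of two inequalities. The first determines the span of the dictionary. The second counts active features: on a uniformly random $k$-subset of the top $m$ atoms, each learned feature is active with probability at least $k/m$, and strictly more if it responds to two atoms. Since only $k$ features can be active, each responds to exactly one atom. The proof uses no singular value decomposition, intersections of subspaces, determinants, or matchings. We also show that the original statement fails for $2\le m\le k$. Our proof covers every other size.

## 1. Introduction

Sparse autoencoders describe a language model's representations using a learned dictionary of directions. Such a dictionary is probably much smaller than the set of concepts the model represents. This raises a basic question: does an undersized dictionary select some of the underlying features, or does it blend them?

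Peng et al. (2026a, Theorem 2.1) answer this question for orthonormal *atoms* with zero-mean, pairwise independent coefficients. An optimal dictionary selects the most frequent atoms. This theorem is the mathematical basis for their prediction that features persist as dictionaries grow.

Their proof first identifies the span of an optimal dictionary using the singular value decomposition (SVD). It then pairs subspaces spanned by $k$ atoms with subspaces spanned by $k$ learned directions, and intersects these to isolate individual directions. Pairing subspaces is the classical route to uniqueness in dictionary learning (Aharon et al., 2006; Hillar and Sommer, 2015; Garfinkle and Hillar, 2019). It also underlies the later recovery theorem of Peng et al. (2026b), which gives approximate recovery in a different model.

A second route to uniqueness examines the zero entries of a change-of-basis matrix. It pairs true and learned features through a nonzero term of the determinant, and then uses sparsity to eliminate the remaining entries (Zheng et al., 2022; Lachapelle et al., 2023; Xu et al., 2024).

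Both routes build a correspondence between the two dictionaries before showing that they agree. Here we replace that work with **a count of active features**.

### 1.1. Deriving Recovery from a Count

The argument has two steps, written out in full in Section A.

**Span.** The loss is at least a frequency-weighted sum of squared distances from the atoms to the learned span. This forces an optimal dictionary to be a basis for the span of the top $m$ atoms. It also forces samples built from those atoms to have at most $k$ nonzero coordinates in that basis, almost surely.

**Count.** Choose $k$ of the top $m$ atoms uniformly at random. Each of the $m$ coordinates depends on some atom, so it is nonzero with probability at least $k/m$. This already spends the whole sparsity budget of $k$. A coordinate depending on two atoms would exceed it.

The uniform distribution is a device of the proof. The sparsity constraint holds on each support separately, so we may average it with weights of our choosing, however uneven the true frequencies are.

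### 1.2. Discussion

**What is simpler.** After the SVD step, the original proof needs three facts about subspaces:

1. Every span of $k$ top atoms is a span of $k$ learned directions.
2. Every span of $k$ learned directions arises in this way. (This is used implicitly after its equation (8).)
3. Intersecting these spans gives the same lines in both dictionaries.

We replace these with the observation that a nonzero linear form almost never vanishes, followed by the one-line count (3). The SVD step becomes the scalar inequality (1), which we prove directly. Compared with the determinant route, we drop the lemma that the nonzero entries of an invertible matrix contain a permutation (Lachapelle et al., 2023, Lemma B.1). The count needs only that the matrix has no zero row or column.

**What is borrowed.** The division into two steps is that of Peng et al. (2026a). Inequality (1) is the standard argument for Ky Fan's principle (Fan, 1949), keeping track of the gap. The conclusion of the second step is known in closely related forms (Hillar and Sommer, 2015, Corollary 1; Xu et al., 2024, Theorem 3.1). Studying the zeros of the change of basis, and using a density to rule out cancellation, are ideas found in Lachapelle et al. (2023) and Xu et al. (2024). The closest precedent for the count is Spielman et al. (2012), who use concentration bounds to show that mixing rows of a random sparse matrix increases the number of nonzero entries. Our contribution is to see that one exact average over supports settles the second step.

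## 2. Exact Recovery by Undersized Dictionaries

**The atomic model.** We work in the setting of Peng et al. (2026a). The atoms $a_1,\dots,a_M$ are an orthonormal basis of $\mathbb R^M$. A sample is

$$x=\sum_{j\in S}z_ja_j,$$

where $S$ is a random $k$-element subset of $[M]$ and $k\ge1$. The distribution satisfies two assumptions.

> (A1: Moments) Given $S$, the coefficients $(z_j)_{j\in S}$ are pairwise independent, with mean $0$ and variance $1$.

> (A2: Co-occurrence) Each $k$-element set $T\subseteq[M]$ has $\Pr(S=T)>0$. Given $S=T$, the vector $(z_j)_{j\in T}$ has a density, which is positive on a nonempty open set.

A *dictionary* is a matrix $B=[b_1,\dots,b_m]\in\mathbb R^{M\times m}$ with unit columns. Its loss is

$$\mathcal L(B)=\mathbb E\Big[\min_{\|u\|_0\le k}\|x-Bu\|^2\Big],$$

where $\|\cdot\|$ is the Euclidean norm and $\|u\|_0$ counts nonzero entries. Let $p_j=\Pr(j\in S)$, and order the atoms so that $p_1\ge\dots\ge p_M$. Throughout, $1\le m<M$.

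### 2.1. The Recovery Theorem

**Theorem 2.1** (Exact recovery; Peng et al., 2026a)**.** *Assume (A1), (A2), and $p_m>p_{m+1}$. If $m>k$ or $m=1$, then the columns of every global minimizer of $\mathcal L$ are $a_1,\dots,a_m$, up to order and sign.*

Thus an optimal dictionary omits the rare atoms entirely. Section A contains the proof, which relies on none of the cited results.

### 2.2. The Remaining Dictionary Sizes

The original statement places no condition relating $m$ and $k$, although its intersection step needs $m>k$. The sizes omitted from Theorem 2.1 are exactly those at which the conclusion is false.

**Proposition 2.2** (Failure at small sizes)**.** *Assume (A1) and $p_m>p_{m+1}$. If $2\le m\le k$, then every basis of $\operatorname{span}(a_1,\dots,a_m)$ consisting of unit vectors is a global minimizer of $\mathcal L$.*

The reason, given in Section B, is that the sparsity constraint is vacuous at these sizes. For example, take $M=3$ and $m=k=2$, with independent standard Gaussian coefficients. Give the supports $\{1,2\},\{1,3\},\{2,3\}$ probabilities $\frac12,\frac14,\frac14$. Then (A1) and (A2) hold and $(p_1,p_2,p_3)=(\frac34,\frac34,\frac12)$, yet the dictionary with columns $(a_1\pm a_2)/\sqrt2$ is optimal.

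## 3. Conclusion

We proved exact recovery of the most frequent atoms, under the original distributional assumptions, at every dictionary size for which it holds. The proof gives each constraint one role. The limit of $m$ directions determines the span. The limit of $k$ active features determines the basis, because a feature that responds to several atoms is active too often.

## A. Proof of Theorem 2.1

Set $z_j=0$ for $j\notin S$. By (A1), $\mathbb E[z_j^2]=p_j$ and $\mathbb E[z_iz_j]=0$ for $i\ne j$. The dictionary $[a_1,\dots,a_m]$, with the code $u=(z_1,\dots,z_m)$, therefore has loss at most $\tau:=\sum_{j>m}p_j$.

**Span.** For any dictionary $B$, let $P$ be the orthogonal projection onto its column span, and put

$$r_j=\|a_j-Pa_j\|^2\in[0,1],\qquad \delta=\sum_{j\le m}r_j.$$

Since $\sum_j r_j=\operatorname{tr}(I-P)\ge M-m$, we have $\sum_{j>m}(1-r_j)\le\delta$. Hence

$$
\begin{aligned}
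\mathcal L(B)\ \ge\ \mathbb E\|x-Px\|^2=\sum_j p_jr_j
&=\tau+\sum_{j\le m}p_jr_j-\sum_{j>m}p_j(1-r_j)\\
&\ge\tau+(p_m-p_{m+1})\,\delta .
\end{aligned}\tag{1}
$$

Now let $B$ be a minimizer. Then $\mathcal L(B)\le\tau$, so $\delta=0$ and equality holds throughout (1). As $\delta=0$, the span of $b_1,\dots,b_m$ contains $a_1,\dots,a_m$, so the two lists are bases of the same space. This settles $m=1$, and we assume $m>k$ from here on.

The point $Px$ is the unique closest point to $x$ in this space. Equality in the first step of (1) thus gives

$$Px\text{ almost surely has at most }k\text{ nonzero coordinates in the basis }b_1,\dots,b_m.\tag{2}$$

**Count.** Write $a_j=\sum_{i\le m}c_{ij}b_i$ for $j\le m$, and let $N_i=\{j\le m:c_{ij}\ne0\}$. The matrix $(c_{ij})$ is invertible, so each $N_i$ is nonempty.

Fix a $k$-element set $T\subseteq[m]$. On the event $S=T$, which has positive probability, $Px=x$ and its $i$th coordinate is $\sum_{j\in T}c_{ij}z_j$. If $T$ meets $N_i$, this coordinate is almost surely nonzero, because $(z_j)_{j\in T}$ has a density and a hyperplane has measure zero. By (2), $T$ meets $N_i$ for at most $k$ indices $i$.

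Now draw $T$ uniformly from the $k$-element subsets of $[m]$. Each $j\in[m]$ lies in $T$ with probability $k/m$, so $T$ meets each $N_i$ with probability at least $k/m$. Therefore

$$k\ \ge\ \sum_{i=1}^m\Pr(T\cap N_i\ne\emptyset)\ \ge\ m\cdot\frac km\ =\ k,\tag{3}$$

and every term equals $k/m$. Suppose some $N_i$ contained distinct elements $j$ and $j'$. Since $k<m$, some $T$ contains $j'$ but not $j$, so the $i$th term would exceed $\Pr(j\in T)=k/m$. Hence every $N_i$ is a singleton.

The matrix $(c_{ij})$ thus has exactly $m$ nonzero entries. It has no zero column, so there is one in each row and each column. Each $a_j$ with $j\le m$ is therefore a multiple of a different $b_i$. Both are unit vectors, so the multiple is $\pm1$. $\square$

## B. Proof of Proposition 2.2

Inequality (1) uses neither (A2) nor any relation between $m$ and $k$, so every dictionary has loss at least $\tau$. Let the columns of $B$ be unit vectors forming a basis of $\operatorname{span}(a_1,\dots,a_m)$. Then $\sum_{j\le m}z_ja_j=Bu$ for some $u\in\mathbb R^m$, and $\|u\|_0\le m\le k$. Hence $\mathcal L(B)\le\mathbb E\sum_{j>m}z_j^2=\tau$, so $B$ is a global minimizer. $\square$
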